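# How Many Interventions Identify a Nonlinear Diffusion from Its Steady States?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary diffusions are causal models that allow feedback and can be fitted without time series. Lorch et al. (2024) left open how far interventions identify them, and Zweig et al. (2026) asked how many interventions are needed. We answer these questions for broad nonparametric classes. In dimension $d$, almost every choice of $d$ shift–scale interventions identifies the drift of every confining analytic system whose Jacobian is stable at one point. The number $d$ is optimal for each such system. If interventions may also add damping, the same holds for smooth confining systems with no stability hypothesis. At all but countably many noise levels, shifts alone suffice, and $d(d+3)/2$ of them also identify an unknown state-dependent diffusion matrix. A contractive drift with a rank-$r$ nonlinearity is identified by $r$ shifts, where the previous guarantee needed order $r^2$ shifts and vanishing noise. The proofs carry the environment variability argument for Gaussian linear systems over to densities that have no closed form.

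**Keywords:** stationary diffusions, interventions, identifiability, experiment design, Fokker–Planck equation

## 1 Introduction

Many dynamical systems can be measured only once. Sequencing destroys a cell, so a perturbation screen yields one population snapshot per perturbation and no trajectories. Lorch et al. (2024) model each snapshot as the stationary law of a stochastic differential equation (SDE). Their interventions shift the drift and rescale the noise.

They leave open to what degree several interventional densities identify the SDE. Zweig et al. (2026) ask for the number of interventions required. They obtain nearly tight bounds for low-rank linear drifts, and an upper bound for a contractive two-layer network as the noise vanishes. The nonparametric results of Schwank and Drton (2026a,b) use a single density, but require a known graph without two-cycles.

Our starting point is a result on a different problem. Rajendran et al. (2024) study the identification of a Gaussian linear time-invariant (LTI) system from output trajectories. They design the input variances of several environments, take log-odds against a base environment, and differentiate. Identifiability then reduces to the rank of an *environment variability matrix*.

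Log-odds give a rank condition for nonlinear steady states too. However, the matrix now consists of derivatives of solutions to a PDE with unknown coefficients, so the experimenter cannot choose its entries. We prove that a random design makes it invertible anyway. The system is fixed throughout, and its drift is never assumed to be generic. Our contributions are:

- We show that $d$ is the exact number of random interventions needed to identify a nonlinear drift with probability one. The interventions may be arbitrarily weak (Theorem 1).
- We identify an unknown diffusion matrix jointly with the drift. Separately, we identify the drift from one shift per variable when the strengths of the shifts are unknown (Theorems 2 and 3).
- We give bounds independent of $d$ for low-rank and sparse nonlinear drifts (Theorems 4 and 5).

## 2 Background

**Stationary diffusions.** Let $d\ge2$. A *system* is a pair $(f,a)$ of a smooth drift and a smooth symmetric diffusion matrix on $\mathbb R^d$. It defines
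$$dX_t=f(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t .$$
The generator and its adjoint are
$$L\phi=a:\nabla^2\phi+f\cdot\nabla\phi,\qquad L^*p=\sum_{i,j}\partial_i\partial_j(a_{ij}p)-\operatorname{div}(fp).$$

**Assumption 1 (Admissible systems).**

1. The matrix $a$ is uniformly positive definite, and $a$ and its first derivatives are bounded.
2. The drift grows at most polynomially. For some positive definite $P$ and constant $C$, the function $\Psi(x)=-x^\top Pf(x)$ satisfies $\Psi(x)\ge|x|^2-C$.
3. For every $\delta>0$, the function $\operatorname{div}f+\delta\Psi$ is bounded below.

All systems in this paper are admissible. Item 2 says that the drift is confining. Given item 2, item 3 is automatic for Lipschitz drifts.

We use a standard fact. A smooth nondegenerate diffusion with a Lyapunov function, here $x^\top Px$, has a unique stationary law. Its density is smooth and positive, and it is the only probability density solving $L^*p=0$ (Khasminskii, 2012; Bogachev et al., 2015). If $f$ and $a$ are real-analytic, we call the system *analytic*. In that case $p$ is real-analytic too (Morrey and Nirenberg, 1957).

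A matrix is *Hurwitz* if all its eigenvalues have negative real part. Let $H=\{x:Df(x)\text{ is Hurwitz}\}$.

**Definition 1 (Regular system).** A system is *regular* if it is analytic and $H\ne\emptyset$, or if $H$ is dense.

Points of $H$ need not be equilibria. Regular systems can be multistable, oscillating or chaotic (§4).

**Identifiability.** One stationary density $p$ never determines the drift. Adding a compactly supported field $g$ with $\operatorname{div}(gp)=0$ leaves $p$ unchanged. Interventions must exclude all such hidden currents. Once $f$ and $a$ are identified, so are the causal graph, the transient dynamics and the response to any specified intervention.

**Environment variability.** Consider independent centered Gaussian sources with variances $\sigma_{e,i}^2$ in environment $e$. Their log-odds are quadratic forms with coefficients proportional to $\Delta_{ei}=\sigma_{e,i}^{-2}-\sigma_{0,i}^{-2}$. Rajendran et al. (2024) treat full column rank of $\Delta$ as a goal of experiment design. The condition itself comes from independent component analysis (ICA; Hyvärinen and Morioka, 2016).

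## 3 Main Results

### 3.1 Intuition

A current that is hidden in two environments must run along the level sets of their log-odds. If $d$ log-odds have independent gradients, no direction remains for it.

To find one design with this property, pick $x^*\in H$ and shift the drift so that $x^*$ becomes an equilibrium. Reduce the noise and magnify a neighborhood of $x^*$. The magnified density converges to the steady state of a Gaussian LTI system, *even if almost all the probability mass lies elsewhere*. For that system the rank can be computed.

This design is extreme and depends on the unknown $f$, but it is never performed. The determinant is analytic in the design, so one nonzero value makes it nonzero almost everywhere.

### 3.2 Setting

An *intervention* is a parameter $\theta=(c,\beta,\kappa)\in\mathbb R^d\times(0,\infty)^d\times[0,\infty)$. It replaces the system by
$$f_\theta(x)=f(x)+c-\kappa x,\qquad a_\theta(x)=\operatorname{diag}(\beta)\,a(x)\operatorname{diag}(\beta).$$
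This system is again admissible, since $-x^\top Pf_\theta\ge\Psi/2-C'$ for some $C'$. Its stationary density is $p_\theta$. The case $\kappa=0$ is the shift–scale model of Lorch et al. (2024), with several variables targeted at once. If also $\beta=\mathbf 1$, we have the shifts of Zweig et al. (2026).

A *design* is a list of $m$ interventions, known unless stated otherwise. We observe their densities $p_1,\dots,p_m$ and the unperturbed density $p_0$. The design *identifies* the system within a class if no other member of the class produces the same $m+1$ densities. The default class consists of **all** admissible systems with the same $a$. Competitors need not be analytic or regular.

**Definition 2 (Local variability matrix).** Let $\ell_e=\log(p_e/p_0)$. The matrix $M(x)\in\mathbb R^{m\times d}$ has rows $\nabla\ell_e(x)^\top$.

**Lemma 1 (Log-odds).** The systems $(f,a)$ and $(f+g,a)$ produce the same densities if and only if $\operatorname{div}(gp_0)=0$ and $Mg=0$. In particular, $f$ is identified if $M$ has rank $d$ on a dense set.

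*Proof.* Subtracting the stationary equations shows that the densities agree if and only if $\operatorname{div}(gp_e)=0$ for $e=0,\dots,m$. Moreover,
$$\operatorname{div}(gp_e)/p_e-\operatorname{div}(gp_0)/p_0=g\cdot\nabla\ell_e .$$
The last claim follows by continuity of $g$. ∎

### 3.3 Main identifiability result

**Theorem 1 (The threshold is $d$).** Suppose the family of interventions $\Theta$ and the system fall under one of these cases.

- **(a) Scalings.** $\Theta=\{c=0,\kappa=0\}$. The system is analytic, and some $x^*\in H$ has $f(x^*)=0$ and $a(x^*)$ diagonal.
- **(b) Shift–scale interventions.** $\Theta=\{\kappa=0\}$. Either the system is regular, or $a$ is constant and $Df(x)$ has a limit as $|x|\to\infty$.
- **(c) Damped shift–scale interventions.** $\Theta=\{\kappa>0\}$. The system is any admissible system.

Then:

1. Lebesgue-almost every design in $\Theta^d$ identifies $f$.
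2. A nonempty open set of designs in $\Theta^{d-1}$ fails to identify $f$.
3. Every design with at most $d-2$ interventions fails to identify $f$.

*Proof sketch.* A Liouville theorem shows that the magnified densities of §3.1 have Gaussian limits. Shifts move the means of these limits freely. For scalings alone, we show that every Hurwitz matrix admits noise variances whose variability matrix is a Cauchy matrix. Either way $M$ is invertible at some point for some design, and analytic continuation gives part 1. In part 2, the log-odds have closed level curves, which carry a hidden current. Part 3 concerns an underdetermined linear PDE. The full proof is in Appendix B.2. ∎

An experimenter can therefore draw $d$ interventions independently from any density on $\Theta$, however close to the unperturbed system. The second option in (b) allows arbitrary smooth dynamics on any bounded region.

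The borderline case has an exact description.

**Proposition 1.** Let $m=d-1$, and suppose $M$ has rank $d-1$ on a dense set. The design identifies $f$ if and only if no level set of $\ell=(\ell_1,\dots,\ell_{d-1})$ has a compact component along which $M$ has rank $d-1$.

### 3.4 Unknown noise and unknown intervention strengths

Often the noise cannot be manipulated. We call $(f,\eta^2a)$ the system *at noise level* $\eta>0$. In this subsection, all environments share that level and differ only by shifts.

**Theorem 2 (Drift and diffusion).** Let $(f,a)$ be regular. Let $\mathcal I\subseteq\{(i,j):i\le j\}$ index the unknown entries of the diffusion matrix, and put $n=d+|\mathcal I|$. For all but countably many $\eta$, almost every design of $n$ shifts identifies $(f,\eta^2a)$ among all systems that share its known diffusion entries. No design with at most $n-2$ interventions does so, at any noise level.

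Thus $d$ shifts suffice for known noise, $2d$ for unknown diagonal noise, and $d(d+3)/2$ for an arbitrary unknown $a(x)$. The last case includes confounding through correlated noise.

Perturbation screens usually target one variable at a time, with unknown efficacy. Write $\mathbf e_i$ for the standard basis vectors.

**Theorem 3 (One shift per variable).** Let $(f,a)$ be analytic, with $f(x^*)=0$ for some $x^*\in H$. For all but countably many $\eta$, the following holds for almost every $\delta\in\mathbb R^d$. If $(f,\eta^2a)$ under the shifts $(\delta_i\mathbf e_i)_{i\le d}$ and $(f',\eta^2a)$ under the shifts $(\delta_i'\mathbf e_i)_{i\le d}$ produce the same $d+1$ densities, then $f'=f$ and $\delta'=\delta$.

### 3.5 Dimension-free bounds

Fix a known smooth reference drift $f_0$ of polynomial growth, such as $f_0(x)=-x$. Call $f$ *contractive* if $Df+Df^\top\preceq-2\lambda I$ everywhere, for some $\lambda>0$.

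**Theorem 4 (Low rank).** Let $f=f_0+h$ be contractive, where the values of $h$ span an unknown subspace of dimension $r$. For all but countably many noise levels, almost every design of $r$ shifts identifies $f$ among the drifts $f_0+h'$ for which the values of $h'$ span at most $r$ dimensions. No design with at most $r-2$ interventions does so.

This covers the model $f(x)=A\sigma(Bx)-x$ of Zweig et al. (2026), with $r$ hidden units and unknown smooth activations.

Variance changes allow more general structure. Let $\mathcal S(k,r)$ contain the drifts such that, at every $x$,
$$D(f-f_0)(x)=S+R,$$
where each column of $S$ has at most $k$ nonzero entries and $\operatorname{rank}R\le r$. The decomposition is unknown and may vary with $x$. One example is a network in which each variable affects at most $k$ variables, apart from $r$ hubs.

**Theorem 5 (Sparse plus low rank).** Let $(f,a)$ be regular, with $a$ diagonal and $f\in\mathcal S(k,r)$. Almost every design of $(2k+1)(2r+1)$ shift–scale interventions identifies $f$ within $\mathcal S(k,r)$.

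### 3.6 Learning method

When $a$ and the design are known, each environment determines
$$R_e=\frac1{p_e}\Big[\sum_{i,j}\partial_i\partial_j\big((a_{\theta_e})_{ij}p_e\big)-\operatorname{div}\big((c_e-\kappa_ex)p_e\big)\Big],$$
with $\theta_0=(0,\mathbf 1,0)$. Stationarity says $R_e=f\cdot\nabla\log p_e+\operatorname{div}f$. Hence, for $m=d$ and wherever $M(x)$ is invertible,
$$f(x)=M(x)^{-1}\big(R_e(x)-R_0(x)\big)_{e=1}^d. \tag{1}$$
The proof of Theorem 1 shows that, for almost every design, this applies on a dense open set. The right side is a continuous function of the densities and their first two derivatives at $x$. Substituting consistent kernel estimates therefore gives a consistent estimate of $f(x)$ on that set.

## 4 Examples

**Neural and biochemical networks.** The drift $-x+W_2\tanh(W_1x+b)$ is analytic and admissible. Its Jacobian tends to $-I$ along almost every ray. With constant noise, Theorems 1(b) and 2 therefore apply at every width and to all weights. The same reasoning covers the repressilator $f_i(x)=-x_i+9/(1+x_{i-1}^4)$.

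**A chaotic system.** After translating its third coordinate, the Lorenz drift is
$$f(x)=\big(10(x_2-x_1),\ -10x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83(x_3+38)\big).$$
Its divergence is constant, and $x\cdot f=-10x_1^2-x_2^2-\frac83x_3(x_3+38)$. The symmetric part of $Df(0)$ is negative definite. With constant noise, three random shift–scale interventions identify it.

**The borderline case.** Take a linear drift, constant noise and $d-1$ linearly independent shifts. The log-odds are affine and their joint level sets are lines. By Proposition 1, the drift is identified even among nonlinear competitors. So part 2 of Theorem 1 cannot be extended to all designs.

**Scalings alone need analyticity.** Let $a=I$ and $f_i(x)=-V'(x_i)$. Choose $V$ smooth, quadratic at infinity, constant on an interval, and with a nondegenerate minimum elsewhere. Every scaled density is proportional to $\exp(-\sum_iV(x_i)/\beta_i^2)$, so all of them are constant on a common box. A divergence-free field supported in that box is hidden from every scaling.

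## 5 Related work

**Linear steady states.** Dettling et al. (2023) characterize identifiability from one covariance matrix given the graph. Salehkaleybar (2026) identifies generic linear systems, up to scale, from one hard intervention per strongly connected component, under graph and spectral conditions. Zweig et al. (2026) show that $r$ shifts suffice and $r-2$ do not for random rank-$r$ linear drifts. Theorem 4 gives the same counts nonparametrically.

**Nonlinear steady states.** The nonlinear theorem of Zweig et al. (2026) uses order $r^2$ shifts, random weights, large ambient dimension and noise tending to zero. It needs only two moments per environment, whereas we use whole densities. Schwank and Drton (2026a,b) identify a drift from one density given its graph. The graph must be acyclic, or free of two-cycles under a convexity condition on the density. We need no knowledge of the graph.

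**Inverse problems.** Probing a drift with controlled noise is an idea of Inglese (1997, 2002), who proposed local reconstruction of analytic fields and an inversion formula. We claim no novelty for (1). Botvinick-Greenhouse and Yang (2026) recover a vector field on a compact manifold from its weighted divergences against more than $2d+1$ generic densities. Their genericity is in a function space, so it does not decide what happens on the finite-dimensional family of steady states of a given system.

Ratios of solutions and pointwise linear algebra also underlie the coefficient recovery of Bal and Uhlmann (2013). Alberti (2015) enforces nonvanishing Jacobians by analytic continuation in a frequency, and we adapt that device to intervention parameters. The counting argument in Lemma 7 follows Gromov (1986, §2.3.8).

**Variance changes in temporal models.** Rajendran et al. (2024) and Wang et al. (2026) use changes in noise to identify linear and latent nonlinear dynamics, respectively. Both observe trajectories.

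## 6 Discussion

**Limitations.** Our results concern populations, and weak interventions may make $M$ badly conditioned. We prove no finite-sample rates. The null set of bad designs depends on the system. We do not know whether the exceptional noise levels in Theorems 2–4 occur. Theorems 2 and 4 each leave one intervention count undecided, and we do not claim that the product in Theorem 5 is optimal. For systems outside case (b) of Theorem 1, our proof needs damping.

**Extensions to related works.** In the linear setting of Rajendran et al. (2024), the experimenter sets the variability matrix directly. For nonlinear steady states it depends on the unknown system, and we prove that random designs give it full rank. Consequently, any population loss that vanishes exactly when all observed densities are stationary has the true system as its only admissible zero. This supports the approach of Lorch et al. (2024).

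**Conclusion.** In each case of Theorem 1, a nonlinear drift on $d$ variables is determined by its unperturbed steady state and $d$ randomly perturbed ones. No smaller number works for almost every design.

## Appendix A. Stationary diffusions

We use Harnack's inequality and interior elliptic estimates as in Gilbarg and Trudinger (2001, Chapters 6, 8 and 9). We also use that a nonzero real-analytic function on a connected open set has a null zero set, which is countable in dimension one.

### A.1 Dependence on the intervention

**Lemma 2 (Analyticity).** Every $p_\theta$ has finite moments of all orders. On each of the sets $\{\kappa=0\}$ and $\{\kappa>0\}$, the map $\theta\mapsto p_\theta$ is real-analytic into $C^j(B)$, for every $j$ and every closed ball $B$. So is $\theta\mapsto\int hp_\theta$, for every continuous $h$ of polynomial growth.

*Proof.* Fix $\bar\theta$, and write $(f,a)$ and $L$ for the system and generator at $\bar\theta$. Let $w=\exp(\delta x^\top Px)$, with $\delta>0$ chosen below. Let $\mathcal V$ be the completion of $C_c^\infty$ in the norm
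$$\|q\|_{\mathcal V}^2=\int\big(|\nabla q|^2+(1+|x|^2)q^2\big)w .$$
Let $\mathcal V^*$ be the space of distributions $F$ with $|\langle F,\phi w\rangle|\le C\|\phi\|_{\mathcal V}$ for all $\phi\in C_c^\infty$. Rellich's theorem and the weight $|x|^2$ make $\mathcal V\to L^2(w)$ compact. Hence $\mathcal V\to\mathcal V^*$ is compact. By Cauchy–Schwarz, $\int|x|^j|q|\le C_j\|q\|_{\mathcal V}$ for all $j$.

*Step 1: coercivity.* For $\phi\in C_c^\infty$, integration by parts gives
$$-\langle L^*\phi,\phi w\rangle=\int(a\nabla\phi+\phi\operatorname{div}a)\cdot(\nabla\phi+2\delta\phi Px)\,w+\int\big(\tfrac12\operatorname{div}f+\delta\Psi\big)\phi^2w .$$
The first integrand is at least $\big(c_0|\nabla\phi|^2-C(1+\delta^2|x|^2)\phi^2\big)w$, with $c_0,C>0$ independent of $\delta$. By Assumption 1, the second is at least $(\delta|x|^2/2-C_\delta)\phi^2w$. For small $\delta$ and large $\Lambda>0$, we obtain
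$$\langle(\Lambda-L^*)\phi,\phi w\rangle\ge c_1\|\phi\|_{\mathcal V}^2,\qquad c_1>0 .$$
The form $\langle(\Lambda-L^*)q,\phi w\rangle$ is thus coercive on $C_c^\infty$, and it is continuous in $q\in\mathcal V$ for each fixed $\phi$. Under these two conditions, Lions's extension of the Lax–Milgram theorem (Showalter, 1997, §III.2) gives, for each $F\in\mathcal V^*$, some $q\in\mathcal V$ with $(\Lambda-L^*)q=F$.

*Step 2: signs.* Let $\chi\ge0$ be a smooth cutoff equal to one near the origin, and put $\chi_R=\chi(\cdot/R)$. If $|q|$ has finite moments of all orders, polynomial growth of the drift gives
$$\langle L_\theta^*q,\chi_R\rangle=\int q\,L_\theta\chi_R\longrightarrow0\quad(R\to\infty). \tag{2}$$
Suppose $q\in\mathcal V$ solves $L_\theta^*q=tq$ with $t\ge0$. Then $q$ is smooth. Applying $L_\theta^*$ to $\sqrt{q^2+\varepsilon^2}$ and letting $\varepsilon\to0$ gives Kato's inequality $L_\theta^*|q|\ge t|q|$. So $L_\theta^*|q|$ is a nonnegative measure, and (2) forces it to vanish.

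If $t>0$, it follows that $q=0$. If $t=0$, then $|q|+q$ is a nonnegative solution. By Harnack's inequality it is zero or everywhere positive. Hence $q$ has one sign.

*Step 3: inversion.* Give $\mathcal D=\{q\in\mathcal V:L^*q\in\mathcal V^*\}$ the graph norm. By Steps 1 and 2, $\Lambda-L^*:\mathcal D\to\mathcal V^*$ is an isomorphism. Fix $\zeta\in C_c^\infty$ with integral one, and set
$$\mathcal A_\theta q=L_\theta^*q+\Big(\int q\Big)\zeta .$$
The operator $\mathcal A_{\bar\theta}$ differs from $L^*-\Lambda$ by a compact operator, so it is Fredholm of index zero. By (2), the equation $\mathcal A_\theta q=t\zeta$ implies $\int q=t$ and $L_\theta^*q=0$. Taking $t=0$ and using Step 2 shows that $\mathcal A_{\bar\theta}$ is injective, hence invertible.

The difference $(L_\theta^*-L^*)q$ is the divergence of a field bounded by $C(|\nabla q|+(1+|x|)|q|)$. So $L_\theta^*-L^*$ is a bounded operator $\mathcal V\to\mathcal V^*$, and it is polynomial in $\theta$. By the Neumann series, $q_\theta=\mathcal A_\theta^{-1}\zeta$ is holomorphic on a complex neighborhood of $\bar\theta$. For real interventions it solves $L_\theta^*q_\theta=0$, has integral one and has one sign. Hence $q_\theta=p_\theta$. This proves the claims about moments and integrals.

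On a small complex neighborhood, the operators remain uniformly strongly elliptic. Interior Sobolev estimates then bound $q_\theta$ uniformly in $C^{j+1}(B)$. By Cauchy's estimates, its power series converges in $C^j(B)$. ∎

### A.2 Gaussian limits

For Hurwitz $A$ and symmetric $D$, let $\Sigma(D)$ be the unique solution of
$$A\Sigma+\Sigma A^\top+2D=0 .$$
It is symmetric and linear in $D$, and it is positive definite when $D$ is.

**Lemma 3 (Liouville property).** Let $D\succ0$. Every positive solution on $\mathbb R^d$ of $D:\nabla^2q=\operatorname{div}((Az+u)q)$ is a multiple of the Gaussian density $\gamma$ with mean $\mu=-A^{-1}u$ and covariance $\Sigma=\Sigma(D)$. No integrability is assumed.

*Proof.* The ratio $\rho=q/\gamma$ solves
$$D:\nabla^2\rho+\big(\Sigma A^\top\Sigma^{-1}(z-\mu)\big)\cdot\nabla\rho=0 .$$
This operator generates an Ornstein–Uhlenbeck process $Y$ whose law converges to $\gamma$ from every starting point. The process $\rho(Y_t)$ is a nonnegative local martingale, hence a supermartingale. Therefore
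$$\rho(z)\ge\liminf_{t\to\infty}\mathbb E_z\rho(Y_t)\ge\int\rho\gamma\qquad\text{for every }z .$$
A continuous function that is everywhere at least its finite $\gamma$-mean is constant. ∎

**Lemma 4 (Magnification).** Suppose $A=Df(x^*)-\kappa I$ is Hurwitz. Fix $u\in\mathbb R^d$ and $b\in(0,\infty)^d$, and let
$$\theta(\eta)=\big(\kappa x^*-f(x^*)+\eta u,\ \eta b,\ \kappa\big).$$
Let $\gamma$ be the Gaussian of Lemma 3 with $D=\operatorname{diag}(b)\,a(x^*)\operatorname{diag}(b)$. As $\eta\to0$,
$$q_\eta(z)=\frac{p_{\theta(\eta)}(x^*+\eta z)}{p_{\theta(\eta)}(x^*)}\longrightarrow\frac{\gamma(z)}{\gamma(0)}$$
locally uniformly, with all derivatives.

*Proof.* The function $q_\eta$ solves the stationary equation with drift $\eta^{-1}f_{\theta(\eta)}(x^*+\eta z)$ and diffusion matrix $\operatorname{diag}(b)\,a(x^*+\eta z)\operatorname{diag}(b)$. These converge locally, with all derivatives, to $Az+u$ and $D$. Since $q_\eta(0)=1$, Harnack's inequality bounds $q_\eta$ above and away from zero on each ball, uniformly in small $\eta$. Interior estimates give subsequential convergence with all derivatives. Lemma 3 identifies every limit. ∎

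### A.3 Variability in the linear limit

**Lemma 5 (Distinct variance ratios).** For every Hurwitz $A$, there are a positive diagonal $D$, an invertible $U$ and distinct $\lambda_1,\dots,\lambda_d>0$ such that
$$\Sigma(D+tI)^{-1}=U^\top\operatorname{diag}\big((\lambda_i+t)^{-1}\big)\,U\qquad\text{for all }t\ge0 .$$

*Proof.* Let $\pi(D)=\det\Sigma(D)$. This is a homogeneous polynomial of degree $d$ in the entries of the diagonal matrix $D$, and $\pi(I)>0$. We claim that it has no repeated factor over $\mathbb C$.

Suppose $\pi_1^2$ divides $\pi$, with $\pi_1$ nonconstant. Then $\pi_1$ is homogeneous and $\pi_1(I)\ne0$. Euler's identity gives $\partial_i\pi_1(I)\ne0$ for some $i$. Put $E=\mathbf e_i\mathbf e_i^\top$. The polynomial $t\mapsto\pi_1(I+tE)$ is nonconstant, so it has a root $t_0$. This is a multiple root of $\det(\Sigma(I)+t\Sigma(E))$.

Since $\Sigma(I)\succ0$ and $\Sigma(E)$ is symmetric, they can be diagonalized simultaneously by congruence. So $t_0$ is real, and the kernel of $\Sigma(I+t_0E)$ has dimension at least two. Choose a real $v\ne0$ in this kernel with $v_i=0$. Multiplying the Lyapunov equation by $v^\top$ and $v$ gives $0=v^\top(I+t_0E)v=|v|^2$. This contradiction proves the claim.

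Write $D=D'+tI$ with $D'_{dd}=0$. As a polynomial in $t$, $\pi$ has degree $d$ and constant leading coefficient $\pi(I)$. By the claim and Gauss's lemma, its discriminant is a nonzero polynomial in $D'$. Choose a real $D'$ where the discriminant is nonzero, and add a multiple of $I$ to obtain a positive $D$. Then $\Sigma(I)^{-1}\Sigma(D)$ has distinct positive eigenvalues $\lambda_i$. Take $U$ with $U\Sigma(I)U^\top=I$ and $U\Sigma(D)U^\top=\operatorname{diag}(\lambda_i)$. ∎

For distinct $t_e>0$, the coordinates $Uz$ are thus independent Gaussian sources with variances $\lambda_i+t_e$. Their variability matrix against a flat base density is
$$\Delta_{ei}=(\lambda_i+t_e)^{-1}. \tag{3}$$
This is a Cauchy matrix, so all its square submatrices are invertible.

## Appendix B. Proofs

### B.1 Three tools

A *jet condition* is a condition on finitely many derivatives of positive order of $\ell_1,\dots,\ell_m$ at a point. We require that it fail exactly on an algebraic set. We also require that it be unchanged when all derivatives of order $j$ are multiplied by $t^j$, for any $t>0$. An example is $\det M\ne0$.

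**Lemma 6 (Transfer).** Fix a jet condition and one of the families $\Theta$ of Theorem 1.

1. Suppose the condition holds at $z$ when $\ell_1,\dots,\ell_m$ are replaced by the logarithms of Gaussian limits from Lemma 4, all at the same $x^*$. Then for small $\eta$ it holds at $x^*+\eta z$ for the corresponding design.
2. Suppose that each $x$ in a set $X$ satisfies the condition for some design in $\Theta^m$. Assume that $X$ is dense, or that the system is analytic and $X\ne\emptyset$. Then almost every design in $\Theta^m$ satisfies the condition on a dense set.

*Proof.* All $z$-derivatives of $\log p_0(x^*+\eta z)$ of positive order tend to zero. Part 1 follows from Lemma 4, since the condition is open and invariant under dilation.

For part 2, take $x\in X$. Choose a polynomial that vanishes on the failure set but not at the derivatives given by the successful design at $x$. By Lemma 2, its value at $x$ is a nonzero analytic function of the design. So it is nonzero for almost every design. If $X$ is dense, intersect these sets of designs over a countable dense subset of $X$. If the system is analytic, fix one such design. The value of the polynomial is then a nonzero analytic function of the point, so it is nonzero on a dense set. ∎

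**Lemma 7 (Too few environments).** Let $(v_j,\alpha_j)_{j\le n}$ be linearly independent pairs, each consisting of a vector and a symmetric matrix. For any design with $m\le n-2$, there are $\phi_j\in C_c^\infty$, not all zero, such that $(f+\sum_j\phi_jv_j,\ a+\sum_j\phi_j\alpha_j)$ is admissible and produces the same densities.

*Proof.* The densities are preserved if $\sum_j\mathcal P_{ej}\phi_j=0$ for $e=0,\dots,m$, where
$$\mathcal P_{ej}\phi=\sum_{k,l}\beta_{e,k}\beta_{e,l}(\alpha_j)_{kl}\,\partial_k\partial_l(\phi p_e)-v_j\cdot\nabla(\phi p_e).$$
We look for operators $T_j=\sum_{|\nu|\le N}t_{j\nu}(x)\partial^\nu$ with $\sum_jT_j\mathcal P_{ej}^*=0$ for every $e$. The coefficients of $T_j\mathcal P_{ej}^*$ are linear in the values $t_{j\nu}(x)$ and contain none of their derivatives. At each $x$, we thus have at most $(m+1)\binom{N+2+d}{d}$ homogeneous linear equations in $n\binom{N+d}{d}$ unknowns.

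Since $m+1<n$, the unknowns outnumber the equations for large $N$. On a small ball where the coefficient matrix attains its maximal rank, there is a smooth nonzero solution. Taking adjoints gives $\sum_j\mathcal P_{ej}T_j^*=0$ on that ball. Set $\phi_j=T_j^*\psi$, with $\psi$ supported in the ball and chosen so that some $\phi_j\ne0$. Multiplying $\psi$ by a small constant ensures admissibility. ∎

When $m=d-1$, define the field $J$ by $J\cdot v=\det(\nabla\ell_1,\dots,\nabla\ell_{d-1},v)$. Then $MJ=0$ and $|J|^2=\det(MM^\top)$. Also $\operatorname{div}J=0$, because $d\ell_1\wedge\dots\wedge d\ell_{d-1}$ is closed.

**Lemma 8 (Trapped current).** Let $m=d-1$. Suppose a bounded open set $O$ contains a point $x_0$ with $J(x_0)\ne0$ and $\ell(x_0)\notin\ell(\partial O)$. Then $f$ is not identified.

*Proof.* Choose a smooth $\chi$ that equals one at $\ell(x_0)$ and vanishes near $\ell(\partial O)$. Let $g=\chi(\ell)J/p_0$ on $O$, and $g=0$ elsewhere. This field is smooth, compactly supported and nonzero. It satisfies $\operatorname{div}(gp_0)=0$ and $Mg=0$, so Lemma 1 applies. ∎

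### B.2 Proof of Theorem 1

**Part 1.** By Lemma 1, it suffices to verify the hypothesis of Lemma 6(2) for the condition $\det M\ne0$. A Gaussian with mean $\mu$ and precision matrix $Q$ has $\nabla\log\gamma(z)=-Q(z-\mu)$.

*Case (a).* Apply Lemma 4 at $x^*$ with $u=0$ and $\kappa=0$. These interventions are scalings. Since $a(x^*)$ is diagonal, varying $b$ produces every positive diagonal matrix. Choose the matrices $D+t_eI$ of Lemma 5, for $e=1,\dots,d$. The Gaussian gradients form the matrix $-\Delta\operatorname{diag}(Uz)U$, with $\Delta$ as in (3). It is invertible at $z=U^{-1}\mathbf 1$. Lemma 6(1) gives $X\ne\emptyset$.

*Case (b), regular system.* Take any $x^*\in H$, with $\kappa=0$, $b=\mathbf 1$, and $u$ ranging over a basis. At $z=0$, the gradients $-QA^{-1}u$ form a basis. By Lemma 6(1), we may take $X=H$.

*Case (c).* At any $x^*$, the matrix $Df(x^*)-\kappa I$ is Hurwitz for large $\kappa$. The preceding argument gives $X=\mathbb R^d$.

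*Case (b), constant $a$ and $Df\to A$.* Here $f$ is Lipschitz and $f(x)=Ax+o(|x|)$. Assumption 1 gives $x^\top PAx\le-|x|^2$, so $A$ is Hurwitz. Take $\theta=(Ru,R\mathbf 1,0)$ and $q_R(y)=p_\theta(Ry)/p_\theta(0)$. Then
$$a:\nabla^2q_R=\operatorname{div}\big((R^{-1}f(Ry)+u)\,q_R\big).$$
The fields $R^{-1}f(Ry)$ are uniformly Lipschitz and converge locally uniformly to $Ay$ as $R\to\infty$. Harnack's inequality and interior $W^{2,s}$ estimates, with $s>d$, give compactness of $q_R$ in $C^1_{\rm loc}$. Lemma 3 identifies the limit. Thus, for every fixed $x$,
$$R\,\nabla\log p_\theta(x)=\nabla\log q_R(x/R)\longrightarrow-\Sigma(a)^{-1}A^{-1}u .$$
Take $d+1$ affinely independent values of $u$. For large $R$, the vectors $\nabla\log p_\theta(x)$ are affinely independent. After subtracting $\nabla\log p_0(x)$ they span $\mathbb R^d$, so $d$ of them form a basis. Hence $X=\mathbb R^d$.

**Part 2.** In every case, Lemma 4 provides $d$ Gaussian limits whose log-densities have independent gradients at some $z_0$. For the last case above, note that $H$ contains all sufficiently distant points, so the construction for regular systems applies there.

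Discard the last intervention. Since $\log\gamma_1\to-\infty$ at infinity, there is a ball containing $z_0$ on whose boundary $\log\gamma_1<\log\gamma_1(z_0)$. Let $O$ and $x_0$ be the images of this ball and of $z_0$ under $z\mapsto x^*+\eta z$. For small $\eta$, Lemma 4 gives
$$J(x_0)\ne0,\qquad \ell_1(x_0)>\max_{\partial O}\ell_1 .$$
By Lemma 2, both properties persist on a neighborhood of this design in $\Theta^{d-1}$. Lemma 8 applies throughout that neighborhood.

**Part 3.** Apply Lemma 7 to the pairs $(\mathbf e_j,0)_{j\le d}$. ∎

### B.3 Proof of Proposition 1

Suppose $\Gamma$ is a compact component of a level set, with $J\ne0$ on $\Gamma$. Near $\Gamma$ the level set is a one-dimensional manifold, so $\Gamma$ is open in it. Hence some bounded open $O\supset\Gamma$ has a closure that meets the level set only in $\Gamma$. Lemma 8 applies.

Conversely, suppose there is no such component, and let $f+g$ produce the same densities. On the dense open set $\Omega=\{J\ne0\}$, Lemma 1 gives $gp_0=\phi J$ for a smooth $\phi$ with $J\cdot\nabla\phi=0$. Since $g$ grows polynomially, Lemma 2 and the coarea formula give
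$$\int_{\mathbb R^{d-1}}\Big(\int_{\ell^{-1}(y)\cap\Omega}|\phi|\,d\mathcal H^1\Big)dy=\int_\Omega|g|p_0<\infty .$$
By Sard's theorem, almost every level set is contained in $\Omega$. Its components are curves that are closed as subsets of $\mathbb R^d$ and are not compact. They are therefore unbounded and have infinite length. The function $\phi$ is constant on each of them, so the inner integral is zero or infinite. It must be zero for almost every $y$. Hence $g=0$ on $\Omega$, and thus everywhere. ∎

### B.4 Proof of Theorem 2

Let $p=p_{c,\eta}$ be the density at noise level $\eta$ under the shift $c$. In the notation of §3.2, it is $p_{(c,\eta\mathbf 1,0)}$. Define
$$W_{c,\eta}(x)=\big(1,\ \nabla p/p,\ (\partial_i\partial_jp/p)_{(i,j)\in\mathcal I}\big)(x)\in\mathbb R^{n+1}.$$
Take $x\in H$ and $c=-f(x)+\eta u$. Multiply the entries containing derivatives of order $j$ by $\eta^j$. By Lemma 4, the resulting vector converges to
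$$\big(1,\ \xi,\ (\xi_i\xi_j-Q_{ij})_{(i,j)\in\mathcal I}\big),\qquad \xi=-QA^{-1}u,$$
where $Q$ does not depend on $u$. These $n+1$ polynomials in $\xi$ are linearly independent, so the limits span $\mathbb R^{n+1}$ as $u$ varies.

Thus some $n+1$ shifts give a basis at some noise level. Keep these shifts fixed. By Lemma 2, they give a basis for all $\eta$ outside a countable set.

Let $X$ be a countable dense subset of $H$ if $H$ is dense, and a single point of $H$ otherwise. Exclude the exceptional noise levels of all $x\in X$. For each remaining $\eta$,
$$\operatorname{span}\{W_{c,\eta}(x):c\in\mathbb R^d\}=\mathbb R^{n+1}\qquad\text{for all }x\in X. \tag{4}$$
The nonzero vector $W_{0,\eta}(x)$ can be completed to a basis from this family. So $\det(W_{0,\eta},W_{c_1,\eta},\dots,W_{c_n,\eta})(x)$ is a nonzero analytic function of $(c_1,\dots,c_n)$. For almost every design it is nonzero at all $x\in X$. It is then nonzero on a dense set, by density of $X$ or by analyticity in $x$.

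Let $(f+g,\eta^2a+\alpha)$ be a competitor with the same densities. Subtracting the stationary equations gives, for $e=0,\dots,n$,
$$\alpha:\nabla^2p_e+(2\operatorname{div}\alpha-g)\cdot\nabla p_e+(\operatorname{div}\operatorname{div}\alpha-\operatorname{div}g)\,p_e=0 .$$
At each $x$, this is one linear functional that annihilates all $n+1$ vectors $W$. On the dense set, its coefficients vanish. By continuity $\alpha\equiv0$, and then $g\equiv0$.

For the lower bound, apply Lemma 7 to the $d$ drift coordinates and the $|\mathcal I|$ unknown diffusion entries. ∎

### B.5 Proof of Theorem 3

Put $g=f'-f$ and $\tau=\delta'-\delta$. Equality of the densities gives $\operatorname{div}(gp_0)=0$ and $\operatorname{div}((g+\tau_i\mathbf e_i)p_i)=0$. Hence $g\cdot\nabla\ell_i=-\tau_i\,\partial_i\log p_i$. Where $M$ is invertible, this means
$$g=\sum_i\tau_ig_i,\qquad g_i=-(\partial_i\log p_i)\,M^{-1}\mathbf e_i .$$
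The equation $\operatorname{div}(gp_0)=0$ becomes $\sum_i\tau_iF_i=0$, where $F_i=\operatorname{div}g_i+g_i\cdot\nabla\log p_0$.

It suffices to show that $M(x^*)$ is invertible and that the Hessians $\nabla^2F_i(x^*)$ are linearly independent. Indeed, then $\tau=0$, so $Mg=0$. Since $\det M$ is a nonzero analytic function of $x$, we get $g=0$.

These two properties hold exactly when the Gram determinant of the Hessians, multiplied by a sufficiently high power of $\det M$, is nonzero. That product is a polynomial $\Phi$ in the derivatives of $\log p_0,\dots,\log p_d$ at $x^*$ of orders one to four. Its nonvanishing is invariant under dilation.

Take $\delta=\eta\mathbf 1$ and let $\eta\to0$. By Lemma 4, all $d+1$ densities have Gaussian limits with a common covariance $\Sigma=Q^{-1}$. Their means are $\mu_0=0$ and $\mu_i=-A^{-1}\mathbf e_i$. For these limits, $M=-A^{-\top}Q$. Put $v_i=M^{-1}\mathbf e_i=-\Sigma A^\top\mathbf e_i$ and $y=Qz$. Then $g_i=(y-Q\mu_i)_i\,v_i$, and $F_i$ is a polynomial of degree two with quadratic part $-y_i\,(v_i\cdot y)$.

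The Lyapunov equation gives $(v_i)_i=a_{ii}(x^*)>0$. So the monomial $y_i^2$ occurs in $F_i$ and in no other $F_j$. The Hessians are therefore independent.

It follows that $\Phi\ne0$ for some pair $(\delta,\eta)$. Fix that $\delta$. By Lemma 2, $\Phi\ne0$ for all but countably many $\eta$. For each such $\eta$, Lemma 2 gives $\Phi\ne0$ for almost every $\delta$. ∎

### B.6 Proof of Theorem 4

Let $V$ be the span of the values of $h$. By Lemma 2 and a cutoff argument, $\int(L_\theta\phi)p_\theta=0$ for every polynomial $\phi$.

Fix $y$ and take the shift $c=-f(y)$ at noise level $\eta$. Contractivity gives
$$L_\theta|x-y|^{2j}\le-2j\lambda|x-y|^{2j}+C_j\eta^2|x-y|^{2j-2}.$$
By induction, $\int|x-y|^{2j}p_{c,\eta}=O(\eta^{2j})$ for all $j$. Hence $\int hp_{c,\eta}\to h(y)$ as $\eta\to0$.

Choose $y_1,\dots,y_r$ so that the $h(y_i)$ form a basis of $V$. For the corresponding shifts and small $\eta$, the means $\int hp_e$, $e=1,\dots,r$, form a basis of $V$. Apply Lemma 2 first in $\eta$ and then in the shifts. For all but countably many $\eta$, almost every design has the following property:

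- (i) The vectors $\int hp_1,\dots,\int hp_r$ span $V$.

Contractivity also gives $H=\mathbb R^d$. By (4) with $\mathcal I=\emptyset$, after excluding countably many further $\eta$, the gradients of the log-odds of all shifts span $\mathbb R^d$ at each point of a countable dense set. At each such point, their projections span $V$, so $r$ of them form a basis of $V$. By Lemma 2, almost every design also has this property:

- (ii) The restriction of $M(x)$ to $V$ is injective on a dense set of $x$.

Let $f_0+h'$ be a competitor with the same densities. Taking $\phi(x)=x_i$ gives
$$\int h'p_e=-c_e-\int f_0p_e=\int hp_e .$$
By (i), the span of the values of $h'$ contains $V$. Its dimension is at most $r$, so it equals $V$. Thus $g=h'-h$ takes values in $V$. Lemma 1 and (ii) give $g=0$.

For the lower bound, apply Lemma 7 to the pairs $(v_j,0)$, where $v_1,\dots,v_r$ is a basis of $V$. ∎

### B.7 Proof of Theorem 5

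Put $n=2r+1$, $s=2kn$ and $m=n+s$. If $m\ge d$, Theorem 1 applies, so assume $m<d$.

*Step 1: a jet condition.* Let $f+g\in\mathcal S(k,r)$ produce the same densities. Fix $x$, and write $Dg(x)=S+R$. Each column of $S$ has at most $2k$ nonzero entries, and $\operatorname{rank}R\le n-1$.

Let $Z(v)$ be the $m\times d$ matrix with rows $(\nabla^2\ell_e(x)\,v)^\top$. Differentiating $Mg=0$ gives
$$Z(g(x))=-M(S+R).$$
Subscripts will denote sets of columns. For any set $K$ of $n$ indices, some set $T$ of $s$ indices contains the supports of the columns of $S_K$. All columns of the square matrix $[\,Z(g(x))_K\mid M_T\,]$ then lie in $\operatorname{range}(M_T)+\operatorname{range}(MR)$, which has dimension at most $m-1$. So $v=g(x)$ solves
$$Mv=0,\qquad\prod_{|T|=s}\det[\,Z(v)_K\mid M_T\,]=0\quad\text{for all }|K|=n. \tag{5}$$

These equations are homogeneous in $v$. By the main theorem of elimination theory, the values of $(\nabla\ell_e,\nabla^2\ell_e)_e$ for which (5) has a nonzero complex solution form an algebraic set. Dilation does not change the solutions. Hence "(5) has only the zero solution" is a jet condition. If it holds on a dense set, then $g=0$.

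*Step 2: Gaussian limits that satisfy it.* By Lemma 6, it suffices to verify the condition at $z=0$ for Gaussian limits at an arbitrary $x^*\in H$. There $\nabla^2\log\gamma_e=-Q_e$. The gradient $\xi_e=Q_e\mu_e$ can be chosen freely through $u$. Since $a$ is diagonal, the precisions of Lemma 5 are available.

Let $\Delta$ be the $n\times d$ matrix (3), with rows $\Delta_e$. For $e\le n$, choose
$$Q_e=U^\top\operatorname{diag}(\Delta_e)\,U,\qquad\xi_e^\top=\Delta_eU .$$
For the other $s$ environments, choose $Q_e=Q_1$. Choose their gradients so that the differences $\xi_e-\xi_1$ are the rows of an $s\times d$ Cauchy matrix $\Xi$.

Let $v$ solve (5), and put $y=Uv$. The first $n$ rows of $Z(v)$ form $-\Delta\operatorname{diag}(y)U$. Subtract the first row of $[\,Z(v)_K\mid M_T\,]$ from each of its last $s$ rows. The result is block triangular, with determinant
$$\det\big((-\Delta\operatorname{diag}(y)U)_K\big)\cdot\det\Xi_T .$$
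The second factor is nonzero, and is read as one when $s=0$. So (5) forces $\operatorname{rank}(\Delta\operatorname{diag}(y))<n$.

Any $n$ columns of $\Delta$ are independent, so $y$ has fewer than $n$ nonzero entries. The first $n$ rows of $Mv=0$ say $\Delta y=0$. By the same independence, $y=0$, and hence $v=0$. ∎
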